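\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Mh}{{\MM^h}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Optimal-Order Geodesic Distance Queries on Point Clouds via a Tabulated Geodesic Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A cloud of $n$ points with resolution $h$ determines the geodesic distances of a closed $\C^k$ submanifold of Euclidean space up to a relative error $O(h^k)$, and no better. We show that on a surface this accuracy is available for all pairs of points at almost the cost of reading the data. For $k\ge3$ and any $\eta>0$, we build in time $O(n^{1+\eta})$ a data structure that returns the geodesic distance between any two points with relative error $O(h^k)$. For every source, the query time averaged over the target is $O(1)$. No assumption is made on the cut locus or on conjugate points. In dimension $d$ the construction takes time $O(n^{2-2/d+\eta})$, and the distances from one source to all samples take time $O(n^{1+\eta})$. On surfaces, storage $O(n^{1+1/(2k-4)})$ suffices to answer every query between two samples in time $O(\log^2n)$. Finally, we show that a comparable worst-case bound for arbitrary points would improve on the known data structures for point--line incidence.
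\end{abstract}

\section{Introduction}
In geometry processing and in data analysis, a manifold $\MM$ is often known only through a finite sample. Shape matching, clustering and dimension reduction then call for geodesic distances between many pairs of points. Two questions arise: how accurately does the sample determine these distances, and what does it cost to compute them to that accuracy?

The first question is well understood. Let $\MM$ be a $d$-dimensional $\C^k$ manifold, sampled at $n\asymp h^{-d}$ points with fill distance $h$. Sober, Ravier and Daubechies \cite{SRD} obtained a relative error $O(h^{k-1})$ from the Manifold Moving Least-Squares approximant $\Mh$ of \cite{SL}. Arias-Castro and Chau \cite{AC} showed that $h^2$ is the optimal order for $k=2$. Aamari, Berenfeld and Levrard \cite{ABL} found the rate $n^{-k/d}$, up to logarithms, for random samples and general $k$. These results compare the metric of $\MM$ with the metric of a reconstruction, which still has to be computed. In \cite{SRD} this is done by dense resampling, and the design of an efficient method is left open.

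The standard algorithms do not reach this accuracy. Fast Marching \cite{KS} takes $O(n\log n)$ time per source and is of first order. Exact polyhedral algorithms \cite{MMP} take about $n^2$ time per source in the worst case, and inherit the $O(h^2)$ error of the mesh. Higher orders have been observed for marching schemes \cite{PC,HBK}, but we know of no published proof that they persist across the cut locus. For two-point queries, exact structures on convex polytopes need storage of high polynomial order \cite{AAOS}. Planar graphs have distance oracles of almost linear size \cite{CGMW}, but these return the metric of the graph, together with its discretization error. The phase flow method of Ying and Cand\`es \cite{YC} tabulates the geodesic flow on a grid in phase space. At resolution $h$ such a grid has $n^{3/2}$ points for a surface, and it solves the initial value problem rather than the shortest path problem.

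The main contribution of this paper is that, on a surface, optimal accuracy and all-pairs queries together cost almost nothing beyond reading the sample. After $O(n^{1+\eta})$ operations we can return, for any $p,q\in\MM$, a number
\[
\hat\rho(p,q)=\rho_\MM(p,q)\,(1+O(h^k)),
\]
where $\rho_\MM$ is the geodesic distance, in constant average time (Theorem \ref{thm:main}). The error bound holds for every pair; only the running time is averaged. In every dimension we obtain a single-source algorithm of optimal order and almost linear cost (Theorem \ref{thm:single}). With slightly more storage, every pair of samples on a surface is answered in polylogarithmic time (Theorem \ref{thm:worst}). Section \ref{sec:limits} discusses how far these statements could be improved.

The proofs rest on three observations.
\begin{enumerate}
\item A long geodesic can be assembled from a bounded number of segments that start on a sparse system of walls. On a surface, each length scale has only about $n$ such segments that can be told apart at resolution $h$.
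\item An average target has few approximate preimages under the exponential map, however degenerate that map may be.
\item On a surface, minimizing geodesics from one source do not cross, so a few of them suffice to locate a target. The remaining search is slow only where a whole pencil of geodesics focuses, and few samples lie at such foci.
\end{enumerate}
The first observation is a nonlinear counterpart of multiscale line integration \cite{BD,DH}, and is related to transit nodes in road networks \cite{BFSS}. Building long flows from interpolated short ones is the idea of \cite{YC}, and interpolation between traced rays is classical in seismology \cite{VIG}. The second observation is a discrete form of the averaging argument of Berger and Bott \cite{BB}. The third draws on the use of non-crossing paths in planar oracles \cite{CGMW} and on Yomdin's treatment of near-critical values \cite{Yo}.

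The results are theoretical. Their constants are large, and may grow exponentially with the ratio of the diameter to the reach.

\section{Definitions, Assumptions and the Approximation}

\subsection{The Setting}
Fix integers $D>d\ge2$ and $k\ge3$, and numbers $\Lambda\ge1$ and $\eta>0$.

\subsubsection*{Sampling Assumptions}
\begin{enumerate}
\item $\MM\subset\RR^D$ is a closed, connected, $d$-dimensional $\C^k$ submanifold, with reach at least $1/\Lambda$ and volume at most $\Lambda$. Near each $p\in\MM$ it is the graph, over the ball of radius $1/(4\Lambda)$ in $T_p\MM$, of a function with $\C^k$ norm at most $\Lambda$.
\item $R=\{r_i\}_{i=1}^n\subset\MM$ is quasi-uniform: every point of $\MM$ is within $h$ of $R$, and distinct samples are at least $h/\Lambda$ apart.
\end{enumerate}
Thus $n\asymp h^{-d}$, and the intrinsic diameter of $\MM$ is bounded. The algorithms receive $R$, $h$ and the fixed parameters. All constants depend only on $D,d,k,\Lambda,\eta$, and $h$ is assumed to be small in terms of these.

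\subsubsection*{Model of Computation}
We use the real RAM that is customary in computational geometry. A semialgebraic problem with a bounded number of variables and polynomials, of bounded degree, is solved in time $O(1)$. Integer parts are taken only of numbers of size $n^{O(1)}$. Storage is counted in words.

\subsection{The Approximating Manifold}
Let $m\ge k$ be an integer, to be fixed in \eqref{eq:param}. We say that a bounded function $f$ is of \emph{type $\kappa$} up to a given order if
\[
|D^jf|\le C\,h^{-(j-\kappa)_+}
\]
for all $j$ up to that order. For $\kappa\ge1$, products and compositions of functions of type $\kappa$ are of type $\kappa$. For products this is the Leibniz rule. Each term of the $j$-th derivative of a composition is a product of derivatives whose orders $j_i\geq1$ satisfy $\sum(j_i-1)=j-1$, and then
\begin{equation}\label{eq:super}
\sum_i(j_i-\kappa)_+\le(j-\kappa)_+ .
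\end{equation}

We need derivative bounds of high order and evaluation in constant time. We therefore use a variant of the Manifold-MLS whose coordinate planes are fixed in advance. The construction is standard, and is given in Appendix \ref{app}.

\begin{lemma}\label{lem:Mh}
In time $O(n)$ one can construct a closed $\C^m$ submanifold $\Mh$, with reach bounded below and nearest-point projection $\PP$, such that:
\begin{enumerate}
\item $\Mh$ has a bounded number of charts $\varphi_a:U\to\Mh$, where $U\subset\RR^d$ is a ball of fixed radius and the sets $\varphi_a(\frac12U)$ cover $\Mh$. Each $\varphi_a$ parametrizes a graph of slope at most $1/100$, and is of type $k$ up to order $m$.
\item The charts and their derivatives can be evaluated in time $O(1)$. So can $\PP$, at points within distance $h$ of $\Mh$.
\item $\PP$ maps $\MM$ diffeomorphically onto $\Mh$, moves its points by $O(h^k)$, and satisfies
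\begin{equation}\label{eq:iso}
\rho_\Mh(\PP p,\PP q)=\rho_\MM(p,q)\,(1+O(h^k)),\qquad p,q\in\MM .
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let the Sampling Assumptions hold. A deterministic algorithm builds, in time and storage
\[
O(n^{2-2/d+\eta}),\qquad\text{that is, }O(n^{1+\eta})\text{ for surfaces},
\]
a data structure which, given any $p,q\in\MM$, returns a number $\hat\rho(p,q)$ with
\begin{equation}\label{eq:main}
\hat\rho(p,q)=\rho_\MM(p,q)\,(1+O(h^k)).
\end{equation}
For every $p$, the mean of the query time over $q$, with respect to the normalized volume of $\MM$, is $O(1)$. No query takes longer than $O(n^{1-1/d+\eta})$.
\end{theorem}

\begin{theorem}\label{thm:single}
Let the Sampling Assumptions hold, and let $p\in\MM$. Numbers $\hat\rho(p,q)$ satisfying \eqref{eq:main} can be computed for all $q\in R$ in total time $O(n^{1+\eta})$, starting from $R$.
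\end{theorem}

\begin{theorem}\label{thm:worst}
Let the Sampling Assumptions hold with $d=2$. There is a data structure of size $O(n^{1+1/(2k-4)})$, determined by $R$, which returns a number satisfying \eqref{eq:main} for every $p,q\in R$ in time $O(\log^2n)$.
\end{theorem}

Theorem \ref{thm:worst} concerns storage and query time only; we do not bound the time needed to build its structure.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:single}}

Fix an integer $L\ge1+3/\eta$. Let $T_0$ be a constant exceeding twice the intrinsic diameter of $\MM$, let $T=4\sqrt d\,T_0$, and put
\begin{equation}\label{eq:param}
\begin{gathered}
B=\lceil h^{-1/(L-1)}\rceil,\qquad \delta=TB^{-L},\qquad \eps=h^{2k},\\
\nu=L(L+1)+4kL,\qquad m=\nu+3 .
\end{gathered}
\end{equation}
Then $\delta\asymp h/B$ and $B^{3d}=O(n^\eta)$.

On a manifold with reach bounded below, nearby points satisfy
\begin{equation}\label{eq:chord}
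|p-q|\le\rho(p,q)\le|p-q|\,(1+C|p-q|^2).
\end{equation}
So if $|p-q|\le h^k$ we may return $|p-q|$. Otherwise $\eps\le h^k\rho_\MM(p,q)$, and by \eqref{eq:iso} it suffices to compute $\rho_\Mh(\PP p,\PP q)$ with additive error $O(\eps)$. In this section and the next we therefore work on $\Mh$, and write $p,q,\rho$ for $\PP p,\PP q,\rho_\Mh$.

\subsection{Regularity of the Geodesic Flow}
Let $(x,u)$ be a position and a velocity in a chart, and let $|u|_x$ denote the Riemannian length. If $\gamma$ is the geodesic with these initial data, put
\[
\Phi_t(x,u)=(\gamma(t),\dot\gamma(t))\in\RR^{2D}.
\]
The Christoffel symbols are only of type $k-2$, but the flow is one degree better. The qualitative form of this fact appears in \cite{La}.

\begin{lemma}\label{lem:flow}
For bounded $t$ and $u$, the map $(t,x,u)\mapsto\Phi_t(x,u)$ is of type $k-1$ up to order $\nu$.
\end{lemma}
\begin{proof}
Changes of chart and the passage to ambient coordinates act on tangent vectors by maps of type $k-1$. A geodesic of bounded length splits into a bounded number of pieces, each within one chart. Hence it suffices to work in one chart.

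The derivatives of the flow with respect to $(x,u)$ are the pairs $(Y,\dot Y)$, where $Y$ is a Jacobi field. With $v=\dot\gamma$ and $Z=\dot Y+\Gamma(v,Y)$, the Jacobi equation reads
\begin{equation}\label{eq:jacobi}
\dot Y=Z-\Gamma(v,Y),\qquad \dot Z=-\Gamma(v,Z)-\mathrm{Rm}(Y,v)v .
\end{equation}
The Christoffel symbols $\Gamma$ are smooth functions of $D\varphi_a$ and $D^2\varphi_a$. By the Gauss equation, so is the curvature tensor $\mathrm{Rm}$. Both are therefore of type $k-2\ge1$.

Suppose that the flow is of type $k-1$ up to order $j$, as it is for $j=0$. Then the coefficients of \eqref{eq:jacobi}, as functions of $(t,x,u)$, are of type $k-2$ up to order $j$. Differentiating this linear system and applying Gronwall's inequality gives the same bounds for $(Y,Z)$, and hence for $(Y,\dot Y)$. They also hold for the time derivative $(v,-\Gamma(v,v))$ of the flow. Thus the flow is of type $k-1$ up to order $j+1$.
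\end{proof}

We use three consequences. Write $E_p(u)=\exp_p(u)\in\RR^D$, with $u$ in chart coordinates.

First, $\Phi$ has bounded derivatives up to order $k-1\geq2$. By the inverse function theorem there is a constant $r_0>0$ such that $(p,u)\mapsto(p,E_p(u))$ has a $\C^2$-bounded inverse on $\{|u|_p\le10r_0\}$.

Second, errors add up along a trajectory. Suppose that $N$ steps of bounded total duration each have error at most $e$. Transporting each error to the final time by the exact flow, which is Lipschitz, bounds the total error by $CNe$.

Third, consider tensor-product interpolation of $\Phi_1$ or $E_p$ on a cube of side $O(\delta)$, with $\nu$ equally spaced nodes in each direction and nodal errors at most $e$. It reproduces Taylor polynomials of degree $\nu-1$ and has a bounded Lebesgue constant. Its error is therefore at most
\begin{equation}\label{eq:interp}
C\big((\delta/h)^\nu+e\big)\le C\,(B^{-\nu}+e).
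\end{equation}

\subsection{Following a Geodesic in Constant Time}

\begin{lemma}\label{lem:table}
After a preprocessing of cost $O(n^{2-2/d+\eta})$, one can compute $\Phi_t(w)$ to within $\eps^2$ in time $O(1)$, for every unit tangent vector $w$ of $\Mh$ and every $|t|\le T$.
\end{lemma}
\begin{proof}
Let $\ell_l=\delta B^l$ for $0\le l\le L$, so that $\ell_L=T$. By induction we construct routines $F_l$ that run in time $O(1)$ and compute $\Phi_t(w)$, for $|t|\le\ell_l$, with error at most
\begin{equation}\label{eq:el}
e_l=C_l\,B^{\,l(L+1)-\nu}.
\end{equation}
By \eqref{eq:param}, $e_l\le\eps^2$ for small $h$. Every computed state is returned to the unit tangent bundle: we apply $\PP$ to the position, then project and normalize the velocity. This increases errors by at most a constant factor.

The routine $F_0$ evaluates the Taylor polynomial of degree $\nu-1$ in $t$, whose coefficients come from differentiating the geodesic equation. By Lemma \ref{lem:flow} its error is $O(B^{-\nu})$.

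Now let $l<L$, and suppose that $F_l$ is available. In each chart, the \emph{walls} of level $l$ are the hyperplanes on which some coordinate is a multiple of $\ell_l/(8\sqrt d)$.

\paragraph{The table:}
Divide the $(x,u)$-space of each chart into cubes of side $\delta$. Keep the cubes whose centers satisfy $x\in\frac34U$ and
\[
\operatorname{dist}(x,\text{walls})\le C\delta,\qquad \big||u|_x-\mu\ell_l\big|\le C\delta\quad\text{for some }\mu\in\{1,\dots,B\}.
\]
There are $O(\ell_l^{-1}\delta^{1-d})$ choices of $x$. For each $x$ and $\mu$, the vector $u$ lies near an ellipsoid of size $O(\ell_{l+1})$, which leaves $O((\ell_{l+1}/\delta)^{d-1})$ choices. So the number of cubes, and the time to list them, is at most
\begin{equation}\label{eq:count}
C\,B^2\,\ell_{l+1}^{\,d-2}\,\delta^{2-2d}\le C\,B^{2d}h^{2-2d}.
\end{equation}
On each cube we store the interpolant of $\Phi_1$. A nodal value is obtained by following the unit vector $u/|u|_x$ for time $|u|_x$, which takes at most $2B$ calls to $F_l$. By \eqref{eq:interp}, the stored polynomials have error $O(B^{-\nu}+Be_l)$.

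The cubes have integer labels of size $B^{O(1)}$. A trie with branching $B$ and bounded depth thus gives access in time $O(1)$. Time and storage are $O(B)$ per cube, for a total of $O(B^{2d+1}h^{2-2d})=O(n^{2-2/d+\eta})$.

\paragraph{The routine $F_{l+1}$:}
Let $|t|\le B\ell_l$, and write $w=(x,v)$ in a chart with $x\in\frac12U$. Choose a coordinate $i$ with $|v_i|\ge1/(2\sqrt d)$, and let $\{x_i=b\}$ be the nearest wall for that coordinate. Along the geodesic,
\[
|\dot x_i(\tau)-v_i|\le C\ell_l\le C/B\qquad\text{for }|\tau|\le\ell_l .
\]
Hence the geodesic meets this wall at a time $\tau^*$ with $|\tau^*|\le\ell_l/4$. The map
\[
\tau\mapsto\tau-(x_i(\tau)-b)/v_i
\]
fixes $\tau^*$ and contracts by a factor $C/B$. Iterate it $L$ times from $\tau=0$, evaluating $x_i$ by $F_l$. The result $t'$ satisfies
\[
|t'-\tau^*|\le(C/B)^L\ell_l+Ce_l=O(\delta/B).
\]
So the state $(x',v')=F_l(w,t')$ lies within $\delta$ of a wall.

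Write $t-t'=\mu\ell_l+t''$, with $\mu$ an integer, $|\mu|\le B$ and $|t''|\le\ell_l$. If $\mu\ne0$, the point $(x',\mu\ell_lv')$ lies in a stored cube. Reading off $\Phi_1$ there and dividing the velocity by $\mu\ell_l$ gives $\Phi_{\mu\ell_l}(x',v')$. One more call to $F_l$ advances the state by $t''$.

Altogether, $F_{l+1}$ makes $L+2$ calls to $F_l$ and at most one lookup. Its error is at most $C\delta^{-1}(B^{-\nu}+Be_l)$. Since $\delta^{-1}=O(B^L)$, this gives \eqref{eq:el} at level $l+1$. The number of levels is a constant, so $F_L$ is the required routine.
\end{proof}

The factor $\ell_{l+1}^{\,d-2}$ in \eqref{eq:count} explains the special role of surfaces. Longer segments need finer angular resolution, but they start on sparser walls, and for $d=2$ the two effects cancel.

\subsection{From Geodesics to Distances}\label{sec:search}
Let $K=[-T_0,T_0]^d$. By the Hopf--Rinow theorem,
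\[
\rho(p,q)=\min\{|u|_p:\ u\in K,\ E_p(u)=q\}.
\]
Near a conjugate point, the solutions of $E_p(u)=q$ are unstable. The minimum is nevertheless stable, since by \eqref{eq:chord}
\begin{equation}\label{eq:stable}
|E_p(u)-q|\le2\eps\quad\Longrightarrow\quad\rho(p,q)\le|u|_p+C\eps .
\end{equation}

For $1\le l\le L$, divide $K$ into closed cubes of side $s_l=2T_0B^{-l}$. A query computes lists $\LL_l$ of such cubes with two properties:
\begin{enumerate}
\item[(i)] every cube that contains a solution of $E_p(u)=q$ belongs to $\LL_l$;
\item[(ii)] $|E_p-q|\le Cs_l$ on every cube of $\LL_l$.
\end{enumerate}
All values of $E_p$ are supplied by Lemma \ref{lem:table}.

\medskip\noindent\textbf{Step 1 - the first list}\\
Round $p$ and $q$ to points $p_0,q_0$ of grids of spacing $1/B$ in their charts. Let $\LL_1$ consist of the cubes whose center $u$ has computed value $|E_{p_0}(u)-q_0|\le C_0/B$. Since $E$ is Lipschitz in both arguments, (i) and (ii) hold for a suitable $C_0$. These lists are precomputed for all $p_0,q_0$, at cost $O(B^{3d})$.

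\medskip\noindent\textbf{Step 2 - refinement}\\
For $Q\in\LL_l$, let $A_Q$ be the affine interpolant of $E_p$ at one vertex of $Q$ and its $d$ neighbors. The $\C^2$ bound gives $|A_Q-E_p|\le C_1s_l^2$ on $Q$. Put into $\LL_{l+1}$ the subcubes of $Q$ that meet
\[
\{u\in Q:\ |A_Q(u)-q|\le C_1s_l^2\}.
\]
Then (i) is preserved, and so is (ii), because $s_l^2\le Cs_{l+1}$. This set is convex, so the subcubes that meet it form a connected family. We find one of them, if there is any, and explore neighbors. The time is $O(1)$, plus $O(1)$ for each subcube found.

\medskip\noindent\textbf{Step 3 - the local minimization}\\
The cubes $Q\in\LL_L$ have side $O(\delta)$. By \eqref{eq:interp}, $O(1)$ values of $E_p$ give a polynomial $P_Q$ with $|P_Q-E_p|\le\eps$ on $Q$. Compute
\begin{equation}\label{eq:local}
\min\{|u|_p:\ u\in Q,\ |P_Q(u)-q|\le\eps\},
\end{equation}
which is a semialgebraic problem of bounded size. Return the least of these minima.

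\paragraph{Accuracy:}
By (i), a minimizing vector is feasible in one of the problems \eqref{eq:local}, so the output is at most $\rho(p,q)$. By \eqref{eq:stable} it is at least $\rho(p,q)-C\eps$. This proves \eqref{eq:main}.

\paragraph{Running time:}
Fix $p$. Let $N_l(q)$ be the number of cubes of side $s_l$ on which $|E_p-q|\le Cs_l$. By (ii), a query takes time $O(1+\sum_{l\le L}N_l(q))$. There are $O(s_l^{-d})$ cubes, and each is counted only for $q$ in a ball of radius $Cs_l$. Therefore
\[
\int_\Mh N_l(q)\,dq\le C\,s_l^{-d}\,s_l^{d}=C .
\]
Since $L$ is constant and $\PP$ is bi-Lipschitz on $\MM$, the mean query time is $O(1)$.

For the worst case, note that geodesics of $\Mh$ have bounded curvature in $\RR^D$. One of length at most $T$ thus spends time $O(s_l)$ in any ball of radius $Cs_l$. In polar coordinates it follows that $\{u\in K:|E_p(u)-q|\le Cs_l\}$ has volume $O(s_l)$. Hence $N_l(q)=O(\delta^{1-d})=O(n^{1-1/d+\eta})$, and Theorem \ref{thm:main} is proved. \qed

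\begin{remark}
The search also returns the vector $u$ attaining the minimum. It describes a geodesic of $\Mh$ that starts at $p$, ends within $2\eps$ of $q$, and has length at most $\rho(p,q)$. By Lemma \ref{lem:table}, any point of this path can be evaluated in time $O(1)$.
\end{remark}

\subsection{A Single Source in Any Dimension}
When $p$ is fixed, Lemma \ref{lem:table} can be replaced by a smaller table. Write $u=t\omega$, where $0\le t\le T_0$ and $\omega$ lies on a face of $[-1,1]^d$. The map $(t,\omega)\mapsto E_p(t\omega)$ is of type $k-1$, so we may interpolate it on cubes of side $\asymp\delta$ as in \eqref{eq:interp}.

The nodes lie on $O(\delta^{1-d})$ rays. Each ray is traced by $O(1/\delta)$ calls to $F_0$, with total error $O(B^{L-\nu})$. So after $O(\delta^{-d})$ operations, $E_p$ can be evaluated to within $\eps^2$ in time $O(1)$.

Now run Steps 1--3 for each sample, with $p_0=p$. A ball of radius $Cs_l$ contains $O(1+(s_l/h)^d)$ projected samples, whence
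\[
\sum_{q\in\PP(R)}N_l(q)\le C\,(s_l^{-d}+h^{-d})\le C\delta^{-d}=O(n^{1+\eta}).
\]
This proves Theorem \ref{thm:single}. \qed

\section{Proof of Theorem \ref{thm:worst}}
Let $d=2$, and put $s=h^{1/(k-2)}$. We keep the table of Lemma \ref{lem:table}, with $\eta=1/(2k-4)$. For each source $p\in\PP(R)$ we add $O(1/s)=O(n^{1/(2k-4)})$ words. Fix $p$, and let $\gamma_\theta$ be the unit speed geodesic leaving $p$ at angle $\theta$. The \emph{targets} are the points of $\PP(R)$.

\begin{lemma}\label{lem:rigid}
Let $t_1,t_2,t_1',t_2'\in[0,T]$ lie in an interval of length $r_0$. Suppose that $|\gamma_\theta(t_i)-\gamma_{\theta'}(t_i')|\le e$ for $i=1,2$, and that $\langle\dot\gamma_\theta(t_1),\dot\gamma_{\theta'}(t_1')\rangle\ge0$. Then
\[
|\theta-\theta'|\,|t_1-t_2|\le Ce .
\]
\end{lemma}
\begin{proof}
Let $\tau=|t_1-t_2|>0$. The local inverse of the exponential map is Lipschitz in both points, so
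\[
|(t_2-t_1)\dot\gamma_\theta(t_1)-(t_2'-t_1')\dot\gamma_{\theta'}(t_1')|\le Ce .
\]
By the sign condition, the two unit velocities differ by $O(e/\tau)$. Flow back for time $t_1$. The state of $\gamma_\theta$ at time $0$ is then within $O(e/\tau)$ of the state of $\gamma_{\theta'}$ at time $t_1'-t_1$. As $|t_1'-t_1|\le r_0$, comparing positions gives $|t_1'-t_1|=O(e/\tau)$. Comparing velocities now gives $|\theta-\theta'|=O(e/\tau)$.
\end{proof}

\subsection{Locating the Target Between Geodesics}
Divide the circle of directions into $\lceil1/s\rceil$ equal closed arcs. In each arc $J$, choose a direction $\theta_J$ whose geodesic remains minimizing for the longest time; it exists by compactness. The minimizing part of this geodesic is the \emph{guide} $\gamma_J$. If two arcs choose the same direction we keep one copy. Recall that minimizing geodesics from $p$ with different initial directions can meet only at $p$ or at a common endpoint.

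Fix a constant $r_1\le r_0/10$, much smaller than the radius of $U$, such that in every chart a geodesic of length $10r_1$ turns by less than $1^\circ$. Cut each guide into $O(1)$ \emph{pieces} of length at most $r_1$. Targets that are endpoints of pieces are called \emph{exceptional}; there are $O(1/s)$ of them.

In each chart, choose a bounded set of unit vectors $\mathbf e$ such that every direction is within $1^\circ$ of one of them. Given $\mathbf e$, use orthogonal coordinates $(x,y)$ with $\mathbf e=(1,0)$, and let $\mathbf e_\pm=(-1,\pm1)$. By choosing the vectors generically, we may assume that no line parallel to $\mathbf e_\pm$ contains both a non-exceptional target and an endpoint of a piece.

For each $\mathbf e$, retain the pieces that lie in the chart and whose direction stays within $20^\circ$ of $\mathbf e$. They have disjoint interiors, and both $x+y$ and $x-y$ increase along them at a rate of at least $1/2$. We store them in the persistent search trees of Sarnak and Tarjan \cite{ST}. For $G$ non-crossing curves, each meeting every line of a given direction at most once, such a tree has size $O(G)$. It finds the first curve hit by a ray of that direction using $O(\log G)$ comparisons with endpoints and curves. Here $G=O(1/s)$, and the directions are $\mathbf e_+$ and $\mathbf e_-$.

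To compare a target $q$ with a piece, we find where the piece crosses the line through $q$ parallel to $\mathbf e_\pm$. Bisection with Lemma \ref{lem:table} does this to within $\eps$ in time $O(\log n)$. Either the side of $q$ is then known with certainty, or $q$ is within $O(\eps)$ of a point $\gamma_J(t)$. In the latter case $\rho(p,q)=t+O(\eps)$, because guides are minimizing, and the query is finished. So we may assume that all comparisons are decided correctly and that $q$ lies on no retained piece. Shooting all the rays from $q$ takes time $O(\log^2n)$.

\begin{lemma}\label{lem:guide}
Let $q=\gamma_\theta(t)$ be a non-exceptional target with $t=\rho(p,q)\ge10r_1$. Use a chart in which $q\in\frac12U$, and suppose that $q$ lies on no retained piece. Then, for some $\mathbf e$ and some sign, the ray from $q$ in direction $\mathbf e_\pm$ first hits a retained piece at a point $\gamma_{J'}(t')$ with
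\[
|\theta_{J'}-\theta|+|t'-t|\le Cs .
\]
\end{lemma}
\begin{proof}
Take $\mathbf e$ within $1^\circ$ of $\dot\gamma_\theta(t)$, place the origin at $q$, and let $W=\{x\le-|y|\}$. The boundary of this cone consists of the two rays. Let $J$ be an arc containing $\theta$. By its choice, $\gamma_J$ is minimizing up to time $t$. By Lemma \ref{lem:flow}, it stays within $O(s)$ of $\gamma_\theta$ in position and velocity.

Let $z=\gamma_\theta(t-r_1)$. The function $\rho(z,\cdot)$ is $\C^2$-bounded near $q$, and its gradient in the chart at $q$ is within $2^\circ$ of $\mathbf e$. Hence every $w\in W\setminus\{q\}$ at distance $O(s)$ from $q$ has $\rho(z,w)<r_1$, and so $\rho(p,w)<t$. It follows that $\gamma_J(t)\notin W\setminus\{q\}$. On the other hand, $\gamma_J(t-r_1)$ is an interior point of $W$. So $\gamma_J$ meets $\partial W$ at a time in $[t-r_1,t]$, say at a point $w$ on the ray $\mathbf e_+$. This part of $\gamma_\theta$ stays within $2^\circ$ of the axis of $W$, so $|w-q|=O(s)$. The piece through $w$ is retained.

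The first hit $w'=\gamma_{J'}(t')$ on this ray therefore lies between $q$ and $w$. Since $t$ and $t'$ are the distances from $p$ to $q$ and $w'$, we have $|t'-t|=O(s)$. If $\theta_{J'}$ equals $\theta$ or $\theta_J$, we are done. Otherwise $w'$ lies strictly between $q$ and $w$, by the generic choice of $\mathbf e$.

Follow $\gamma_\theta$, $\gamma_{J'}$ and $\gamma_J$ backwards from the line $x+y=0$ to the line $x+y=-r_1$. All three are graphs over the coordinate $x+y$, and reach the second line within time $2r_1$. They are minimizing, so $\gamma_{J'}$ cannot meet the other two, and stays between them. Thus $\gamma_{J'}$ is within $O(s)$ of $\gamma_\theta$ on both lines. Lemma \ref{lem:rigid}, with $|t_1-t_2|\asymp r_1$, gives $|\theta_{J'}-\theta|=O(s)$.
\end{proof}

For each first hit $\gamma_{J'}(t')$ with $t'\ge5r_1$, take the square of side $Cs$ centered at $t'\dot\gamma_{J'}(0)$ in the $u$-plane. Add the square $[-2r_0,2r_0]^2$, which covers the case $\rho(p,q)<10r_1$. We obtain $O(1)$ \emph{initial squares}, one of which contains a minimizing vector.

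\subsection{Refinement Away from Foci}
On a square of side $\sigma\gtrsim\delta$, interpolation of degree $k-2$ in each variable approximates $E_p$ to within $C_2\sigma^{k-1}$, by Lemma \ref{lem:flow}. We say that the square \emph{survives} if the interpolant comes within $C_2\sigma^{k-1}$ of $q$ on it. A square containing a solution of $E_p(u)=q$ survives. Conversely, a surviving square contains a point $u$ with
\begin{equation}\label{eq:survive}
|E_p(u)-q|\le2C_2\sigma^{k-1}.
\end{equation}
Starting from the initial squares, split each surviving square into four until the side is at most $\delta$. Then apply Step 3 of Section \ref{sec:search}. As before, the output is $\rho(p,q)+O(\eps)$. It remains to count the surviving squares.

Call $q$ a \emph{focus} of the arc $J=[\theta_-,\theta_+]$ if there are times $t_\pm\in[0,T]$ with
\[
|t_+-t_-|\le C_3s,\qquad|\gamma_{\theta_\pm}(t_\pm)-q|\le C_3s^{k-1}.
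\]

\begin{lemma}\label{lem:focus}
For a suitable constant $C_3$, the following hold.
\begin{enumerate}
\item If $q$ is not a focus of any arc, then $O(1)$ squares survive in each generation.
\item Each arc has $O(1)$ foci among the targets.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[-2r_0,2r_0]^2$ the map $E_p$ is bi-Lipschitz, so item 1 follows there from \eqref{eq:survive}. Any other initial square stays away from the origin, and meets the sectors of $O(1)$ arcs. Fix such a square and such an arc $J$, and use polar coordinates $(\theta,t)$.

Suppose that \eqref{eq:survive} holds somewhere in this part of the square. Then, near the corresponding time, all $\gamma_\theta$ with $\theta\in J$ pass within $O(s)$ of $q$, in almost the same direction. In a chart, take the line through $q$ orthogonal to that direction. Let $\gamma_\theta$ cross it at time $t(\theta)$ and at signed distance $\psi(\theta)$ from $q$. By Lemma \ref{lem:flow} and the implicit function theorem, $t(\cdot)$ and $\psi$ are $\C^{k-1}$-bounded on $J$. Condition \eqref{eq:survive} implies
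\begin{equation}\label{eq:miss}
|\psi(\theta)|+|t-t(\theta)|\le C\sigma^{k-1}.
\end{equation}

Suppose that \eqref{eq:miss} holds at $k-1$ angles that are pairwise at least $\sigma$ apart. Lagrange interpolation at these angles gives
\[
\max_J|\psi|\le C\sigma^{k-1}(s/\sigma)^{k-2}+Cs^{k-1}\le Cs^{k-1},
\]
since $\sigma=O(s)$. For large $C_3$, this makes $q$ a focus of $J$. Hence, if $q$ is not a focus, the angles satisfying \eqref{eq:miss} are covered by $k-2$ intervals of length $2\sigma$. As $t(\cdot)$ is Lipschitz, the corresponding points lie in $O(1)$ squares of side $\sigma$. This proves item 1.

For item 2, take two foci of $J$ whose times $t_+$ differ by $\tau\le r_0/2$. Apply Lemma \ref{lem:rigid} to $\theta_+$ and $\theta_-$, with $e=2C_3s^{k-1}$. The sign condition holds because the two velocities differ by $O(s)$. We obtain $s\tau\le Cs^{k-1}$, that is, $\tau\le Cs^{k-2}=Ch$. So the two foci are $O(h)$ apart. Dividing $[0,T]$ into intervals of length $r_0/2$, we see that the foci of $J$ lie in $O(1)$ balls of radius $O(h)$. These contain $O(1)$ targets.
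\end{proof}

For each source, store in a sorted list the distances to the $O(1/s)$ targets that are foci or exceptional. A query first consults this list. Any other target needs time $O(\log^2n)$ for the rays, followed by $O(\log n)$ generations of $O(1)$ squares. This proves Theorem \ref{thm:worst}. \qed

\section{Limits to Further Improvement}\label{sec:limits}
The examples below are radial graphs $\{(1-af(x))\,x:x\in S^d\}$, with $af$ bounded in $\C^k$ and small in $\C^2$. They satisfy the Sampling Assumptions once $\Lambda$ is large enough. A unit speed curve $c$ on the sphere lifts to a curve of length
\begin{equation}\label{eq:len}
\int(1-af(c))\,dt+\mathcal E,\qquad 0\le\mathcal E\le Ca^2\int|\nabla f(c)|^2\,dt .
\end{equation}
Fix a smooth non-increasing function $\beta$ on $[0,\infty)$ with $\beta(0)=1$, $\beta'(0)<0$, and $\beta=0$ on $[1/4,\infty)$.

\subsection{Accuracy and Storage}
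The first assertion below is the usual bump argument; compare \cite{AC,ABL}.

\begin{proposition}
The order $h^k$ in \eqref{eq:main} cannot be improved. Any encoding from which \eqref{eq:main} can be recovered for all $p,q\in\MM$ has $\Omega(n)$ bits in the worst case.
\end{proposition}
\begin{proof}
Take $\asymp\lambda^{-d}$ points $x_i\in S^d$ that are $10\lambda$ apart. Let $a=\lambda^k$ and $f=\sum_i\omega_i\,\beta(|x-x_i|^2/\lambda^2)$, with $\omega_i\in\{0,1\}$. Let $p_i,q_i$ be the ends of a great circle arc of length $2\lambda$ centered at $x_i$. These points lie on the manifold for every $\omega$.

If $\omega_i=0$, their distance is $2\lambda$. If $\omega_i=1$, it is at most $2\lambda-c\lambda^{k+1}+C\lambda^{2k-1}$, by \eqref{eq:len}. As $k\ge3$, the relative difference is at least $c'\lambda^k$. When $\lambda$ is a small multiple of $h$, one bump fits between the samples and cannot be detected. When $\lambda$ is a large multiple of $h$, the answers determine all $\asymp n$ bits $\omega_i$.
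\end{proof}

Thus, for surfaces, Theorem \ref{thm:main} is optimal in accuracy, and its size is within a factor $n^\eta$ of the information it must hold.

\subsection{The Worst Case for Arbitrary Points}
Consider the following form of point--line incidence, with a precision parameter $b\geq1$. We are given $N\asymp\lambda^{-2}$ points $\xi_i\in S^2$ such that the points $\pm\xi_i$ are $\lambda$-separated. A query is a great circle $p^\perp$. We must report whether it contains some $\xi_i$, under the promise that otherwise $|\langle p,\xi_i\rangle|\ge\lambda^b$ for all $i$.

\begin{proposition}\label{prop:inc}
Let $k>2b+1$ and $\kappa=1+(2b+2)/k$. Suppose that all surfaces in $\RR^3$ satisfying the Sampling Assumptions admit structures of size $O(n^{\alpha})$, $\alpha\ge1$, with worst-case query time $O(n^{\alpha'})$. Suppose that these accept points within $O(h^k)$ of the surface and have additive error $O(h^k)$. Then the incidence problem has a structure of size $O(N^{\kappa\alpha})$ and query time $O(N^{\kappa\alpha'})$.
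\end{proposition}
\begin{proof}
Let $F(\xi)=\sum_{i,\pm}\beta(|\xi\mp\xi_i|^2/\lambda^2)$. Integration over great circles is an isomorphism from the even functions in $H^j(S^2)$ onto those in $H^{j+1/2}(S^2)$, for all real $j\geq0$ \cite{St}. So there is an even $f$ whose integral over each half of the circle $\xi^\perp$ is $F(\xi)$. By Sobolev embedding,
\[
\|f\|_{\C^j}\le C\|F\|_{H^{j+2}}\le C\lambda^{-j-2}.
\]
Take $a=\lambda^{k+3}$. We claim that the lifts of $p$ and $-p$ are at distance
\begin{equation}\label{eq:antipode}
\pi-a\max_{\xi\perp p}F(\xi)+O(a^2\lambda^{-6}).
\end{equation}
The upper bound follows by applying \eqref{eq:len} to meridians. For the lower bound, let a shortest path project to a curve $c$ of length $\pi+e$ on the sphere; by \eqref{eq:len}, $e\le1$. The curve crosses $p^\perp$ at some point $z$. Each of its two parts joins points at distance $\pi/2$ and has length at most $\pi/2+e$. Hence, in arc length parametrization, $c$ stays within $C\sqrt e$ of the meridian through $z$. By \eqref{eq:len}, the path has length at least
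\[
\pi+e-a\max_{\xi\perp p}F(\xi)-Ca\lambda^{-3}\sqrt e .
\]
Minimizing over $e$ gives \eqref{eq:antipode}.

The maximum in \eqref{eq:antipode} is $1$ if there is an incidence, and at most $1-c'\lambda^{2b-2}$ otherwise. Choose $h$ by $h^k=a\lambda^{2b-1}$, so that $n\asymp N^\kappa$. Since $k>2b+1$, both $h^k$ and $a^2\lambda^{-6}$ are $o(a\lambda^{2b-2})$. One distance query therefore decides the incidence. The two query points are found to within $O(h^k)$ from a table of $O(n)$ Taylor polynomials of $af$.
\end{proof}

For incidence queries, the standard structures have $\text{size}\times(\text{query time})^2\approx N^2$ \cite{Ma}, and lower bounds are known in restricted models \cite{Er}. We know of no better trade-off for separated points with $b$ large. The structure of Theorem \ref{thm:main} has $\alpha+2\alpha'=2+3\eta$, and any value below $2/\kappa=2-O(b/k)$ would beat that trade-off. This is evidence, though not an unconditional proof, that one cannot drop both the averaging in Theorem \ref{thm:main} and the restriction to samples in Theorem \ref{thm:worst}.

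\begin{thebibliography}{99}
\bibitem{ABL} E. Aamari, C. Berenfeld and C. Levrard. Optimal reach estimation and metric learning. \emph{Ann. Statist.}, 51, 2023.
\bibitem{AAOS} P. K. Agarwal, B. Aronov, J. O'Rourke and C. A. Schevon. Star unfolding of a polytope with applications. \emph{SIAM J. Comput.}, 26, 1997.
\bibitem{AC} E. Arias-Castro and P. A. Chau. Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.
\bibitem{BFSS} H. Bast, S. Funke, P. Sanders and D. Schultes. Fast routing in road networks with transit nodes. \emph{Science}, 316, 2007.
\bibitem{BB} M. Berger and R. Bott. Sur les vari\'et\'es \`a courbure strictement positive. \emph{Topology}, 1, 1962.
\bibitem{BD} A. Brandt and J. Dym. Fast calculation of multiple line integrals. \emph{SIAM J. Sci. Comput.}, 20, 1999.
\bibitem{CGMW} P. Charalampopoulos, P. Gawrychowski, S. Mozes and O. Weimann. Almost optimal distance oracles for planar graphs. \emph{STOC}, 2019.
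\bibitem{DH} D. L. Donoho and X. Huo. Beamlets and multiscale image analysis. In \emph{Multiscale and Multiresolution Methods}, Springer, 2002.
\bibitem{FMN} C. Fefferman, S. Mitter and H. Narayanan. Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.}, 29, 2016.
\bibitem{Er} J. Erickson. Space-time tradeoffs for emptiness queries. \emph{SIAM J. Comput.}, 29, 2000.
\bibitem{HBK} S. Huberman, A. Bracha and R. Kimmel. Deep accurate solver for the geodesic problem. arXiv:2602.22275.
\bibitem{KS} R. Kimmel and J. A. Sethian. Computing geodesic paths on manifolds. \emph{Proc. Natl. Acad. Sci. USA}, 95, 1998.
\bibitem{La} C. Lange. Regularity of the geodesic flow of submanifolds. \emph{Geom. Dedicata}, 2024.
\bibitem{Ma} J. Matou\v{s}ek. Range searching with efficient hierarchical cuttings. \emph{Discrete Comput. Geom.}, 10, 1993.
\bibitem{Mi} D. Mirzaei. Analysis of moving least squares approximation revisited. \emph{J. Comput. Appl. Math.}, 282, 2015.
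\bibitem{MMP} J. S. B. Mitchell, D. M. Mount and C. H. Papadimitriou. The discrete geodesic problem. \emph{SIAM J. Comput.}, 16, 1987.
\bibitem{PC} S. F. Potter and M. K. Cameron. Jet marching methods for solving the eikonal equation. arXiv:2009.05490.
\bibitem{ST} N. Sarnak and R. E. Tarjan. Planar point location using persistent search trees. \emph{Comm. ACM}, 29, 1986.
\bibitem{SL} B. Sober and D. Levin. Manifold approximation by moving least-squares projection (MMLS). \emph{Constr. Approx.}, 52, 2020.
\bibitem{SRD} B. Sober, R. Ravier and I. Daubechies. Approximating the Riemannian metric from point clouds via manifold moving least squares. arXiv:2007.09885.
\bibitem{St} R. S. Strichartz. $L^p$ estimates for Radon transforms in Euclidean and non-Euclidean spaces. \emph{Duke Math. J.}, 48, 1981.
\bibitem{VIG} V. Vinje, E. Iversen and H. Gj{\o}ystdal. Traveltime and amplitude estimation using wavefront construction. \emph{Geophysics}, 58, 1993.
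\bibitem{YC} L. Ying and E. J. Cand\`es. Fast geodesics computation with the phase flow method. \emph{J. Comput. Phys.}, 220, 2006.
\bibitem{Yo} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.
\end{thebibliography}

\appendix
\section{Construction of the Approximating Manifold}\label{app}
We prove Lemma \ref{lem:Mh} by fitting MLS graphs over finitely many planes and gluing them, in the manner of \cite{FMN}. The gain from $h^{k-1}$ to $h^k$ through nearest-point projection is the mechanism used in \cite{AC,ABL}.

\subsection{The Local Graphs}
Let $r$ be a small constant, and choose a maximal $r$-separated subset $\{z_a\}$ of $R$. It has bounded size. Let $H_a$ be spanned by the top $d$ eigenvectors of $\sum(r_i-z_a)(r_i-z_a)^T$, summed over the samples within $r$ of $z_a$. After division by the number of terms, the tangential block of this matrix is at least $cr^2$ and the other blocks are $O(r^3)$. So $H_a$ makes an angle $O(r)$ with $T_{z_a}\MM$.

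Let $P_a$ and $P_a^\perp$ be the projectors onto $H_a$ and $H_a^\perp$. Near $z_a$, taken as origin, $\MM$ is the graph of a $\C^k$-bounded function $f_a$ of slope $O(r)$ over the ball of radius $100r$ in $H_a$. The projected samples $x_i$ are quasi-uniform there, and the values $f_a(x_i)$ are known. We sort the $x_i$ into buckets of side $h$. All of this takes time $O(n)$.

Let $f_a^h=\sum_i a_i^*f_a(x_i)$ be the MLS approximant of degree $k-1$ with weights $(C^2-|x-x_i|^2/h^2)_+^{m+1}$, where $C$ is a large constant. On the ball of radius $50r$, the shape functions $a_i^*$ reproduce polynomials of degree $k-1$, have supports of radius $Ch$, and satisfy $|D^ja_i^*|=O(h^{-j})$ for $j\le m$ \cite[Theorem 3.11]{Mi}. Subtracting a Taylor polynomial of $f_a$ gives
\begin{equation}\label{eq:mls}
|D^j(f_a^h-f_a)|\le Ch^{k-j}\quad(j\le k),\qquad |D^jf_a^h|\le Ch^{k-j}\quad(k\le j\le m).
\end{equation}

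\subsection{Gluing}
Normalize the functions $(16r^2-|x-z_a|^2)_+^{m+1}$ to a partition of unity $\chi_a$ on the $r$-neighborhood of $\MM$. Let $\Pi(x)$ be the spectral projector of $\sum_a\chi_a(x)P_a^\perp$ belonging to its $D-d$ eigenvalues near $1$. Define
\[
G(x)=\Pi(x)\sum_a\chi_a(x)\Big(P_a^\perp(x-z_a)-f_a\big(P_a(x-z_a)\big)\Big),
\]
and define $G^h$ in the same way from the functions $f_a^h$. Then $G$ and $G^h$ satisfy the analogue of \eqref{eq:mls}.

Every summand of $G$ vanishes on $\MM$. Hence $G=0$ on $\MM$, and there $DG$ differs from the normal projector by $O(r)$. Within distance $20r$ of $z_a$, the projector $P_a^\perp$ is injective on the range of $\Pi$, so $G^h=0$ is equivalent to $P_a^\perp G^h=0$. On a fixed neighborhood of $\MM$, the Jacobian of this system in the variables of $H_a^\perp$ is close to the identity.

Let $\Mh$ be the zero set of $G^h$ in that neighborhood. By the implicit function theorem, over the ball $U$ of radius $10r$ in $H_a$ it is the graph of a function $\tilde f_a$ with
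\[
|\tilde f_a-f_a|\le Ch^k,\qquad|D\tilde f_a-Df_a|\le Ch^{k-1}.
\]
Repeated implicit differentiation and \eqref{eq:super} show that $\tilde f_a$ is of type $k$. This proves item 1. These $\C^2$-bounded graphs describe all of $\Mh$ in balls of fixed radius, so its reach is bounded below.

Inside a ball of radius $O(h)$, the set $\Mh$ is semialgebraic of bounded complexity. Its description involves $O(1)$ samples, which are found from the buckets. This proves item 2.

\subsection{The Approximate Isometry}
A point $p\in\MM$ is within $O(h^k)$ of $\Mh$. Thus $D\PP(p)$ is the orthogonal projector onto $T_{\PP p}\Mh$, followed by a map $I+O(h^k)$. The angle between $T_p\MM$ and $T_{\PP p}\Mh$ is $O(h^{k-1})$, and it affects lengths only through its cosine. Hence
\[
|D\PP(p)v|=\big(1+O(h^k+h^{2k-2})\big)|v|,\qquad v\in T_p\MM .
\]
So $\PP|_\MM$ is a local diffeomorphism. It is injective, since two points with the same image would span a short chord of $\MM$ normal to $\Mh$. Its image is open and closed and meets every chart, so it is all of $\Mh$. Integrating the last estimate along curves gives \eqref{eq:iso}. \qed

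\end{document}
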